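# When Is the Big Data Bootstrap Conservative? An Information Inequality for Little Bootstraps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bag of Little Bootstraps (BLB) averages quality assessments computed from size-$n$ resamples of size-$b$ subsets. For nonsmooth estimators the individual assessments can be badly wrong. We ask whether their average errs in a predictable direction, and show that it does once each subset is given random Dirichlet weights. For every Hadamard differentiable estimator and every $b\to\infty$ with $b=o(n)$, the averaged interval width is asymptotically at least the true width, provided that the number of subsets grows faster than $\sqrt{n/b}$. This order is sharp. The reason is a finite-sample information inequality that holds for arbitrary estimators.

The guarantee extends to directionally differentiable estimators, for which the bootstrap itself fails. There the averaged variance is conservative, the averaged 95% width is too short by at most a sharp factor of about 4.37, and the largest width is conservative under every local alternative. Unmodified BLB has the same guarantees for locally Lipschitz functions of means when $b\gg\sqrt n$. For sample quantiles, the weighted procedure is consistent however slowly $b$ grows.

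## 1. Introduction

A standard error that is too large wastes data, while one that is too small leads to false conclusions. When a method for assessing estimator quality cannot be guaranteed to be accurate, it is therefore useful to know in which direction it errs. This matters most for automatic methods, which are applied to estimators whose smoothness nobody has checked.

BLB (Kleiner et al., 2012) draws $s$ subsets of $b$ points, resamples $n$ points from each, and averages the resulting assessments. Each little bootstrap probes the estimator at scale $n^{-1/2}$, around a base point that lies at the much larger distance $b^{-1/2}$ from the truth. Differentiability at the truth does not control what is found there. The estimator may be flat at most base points and jump at a few, as the sample median does. Existing analyses treat each little bootstrap separately and use the average to reduce noise. We ask what the average guarantees when its terms are individually wrong.

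Our answer views a little bootstrap as a statistical experiment, in which the subset's weights are the parameter and the resample is the data. An estimator that tracks the parameter can beat the information bound at exceptional parameter values, but not on average. BLB always uses the same value, the uniform weights, and this value may be exceptional for every subset. If the weights are drawn at random, a Bayesian Cramér–Rao inequality bounds the average spread from below. The bound is strong enough to cover estimators for which the full bootstrap is inconsistent.

Section 2 fixes notation, Section 3 reviews earlier work, and Section 4 describes the procedure. Section 5 gives the guarantees, Section 6 determines how many subsets they need, and Section 7 discusses how to aggregate across subsets. Proofs are in the appendix. We report no experiments.

## 2. Setting and Notation

We observe $X_1,\dots,X_n$ i.i.d. from $P$, with empirical distribution $\mathbb P_n$, and compute a real estimate $\theta(\mathbb P_n)$. Vector parameters are treated coordinatewise. The map $\theta$ is defined at $P$ and at all finitely supported distributions, and is measurable in their atoms and weights.

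**Assumption 1.** The class $\mathcal F$ is $P$-Donsker, with limit process $G$. The classes $\mathcal F_\delta$ of differences of its members with standard deviation less than $\delta$ are measurable. There are a closed subspace $\mathbb D_0\subset\ell^\infty(\mathcal F)$ containing $G$ almost surely and a continuous $f:\mathbb D_0\to\mathbb R$ such that
$$\frac{\theta(\mu_k)-\theta(P)}{t_k}\to f(x)\quad\text{whenever}\quad t_k\downarrow0,\quad \frac{\mu_k-P}{t_k}\to x\in\mathbb D_0 .$$

Under this assumption, $\sqrt n\{\theta(\mathbb P_n)-\theta(P)\}$ converges to the law $\mathcal L$ of $f(G)$. We call $\theta$ *regular* if $f$ is linear, in which case $\mathcal L=N(0,\sigma^2)$. This is the case considered by Kleiner et al. (2012). Nonlinear $f$ arise from tied maxima, repeated eigenvalues and active constraints.

For bounded $h$ with $Ph=0$, the *local alternative* with score $h$ is $(1+h/\sqrt n)\,dP$. By Le Cam's third lemma, the limit law under this alternative is the law $\mathcal L_h$ of $f(G)$ under the tilt $\exp(Gh-Ph^2/2)$.

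Let $\Phi$ be the standard normal distribution function and put $I=\Phi'\circ\Phi^{-1}$. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. For a law $Q$ with distribution function $F$ and left-continuous quantiles $q_u$, we use quality assessments of the form
$$\xi_J(Q)=\int J(F(t))\,dt,\qquad c_J=\xi_J(N(0,1))=\int_0^1 \frac{J(u)}{I(u)}\,du .$$
Here $J$ has finitely many discontinuities and $0\le J\le AI$ for some constant $A$. Two choices matter most.

- $J=1_{[\alpha,1-\alpha)}$ gives $\operatorname{width}_\alpha(Q)=q_{1-\alpha}-q_\alpha$, with $c_J=2z$.
- $J=I$ gives $\xi_I(Q)=\int_0^1 q_u\Phi^{-1}(u)\,du\le\operatorname{sd}(Q)$, with $c_J=1$.

If $\hat Q$ is the empirical law of $r$ draws from $Q$, then $E\xi_J(\hat Q)=\xi_{J_r}(Q)$, where $J_r(u)=EJ(\mathrm{Bin}(r,u)/r)$. Since $I$ is concave, $J_r\le AI$. We allow $r$ to be fixed, in which case we put $c=c_{J_r}$. We also allow $r\to\infty$, or exact computation ($r=\infty$, $J_\infty=J$), in which case we put $c=c_J$. We assume $c>0$.

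Finally, for $a\le\infty$ we write $A_n\succeq a$ if $\Pr(A_n>a')\to1$ for every $a'<a$.

## 3. Related Work

Kleiner et al. (2012; 2014) state that BLB is consistent for every regular $\theta$ and every $b\to\infty$. Section 4 shows that this needs further conditions. Variants include the subsampled double bootstrap (Sengupta et al., 2016), a version with very few resamples (Lam, 2022), and a Bayesian version (Barrientos & Peña, 2020). The last of these puts Dirichlet weights in place of the inner multinomial counts, whereas we keep those counts and randomize their mean. Ma et al. (2024) optimize BLB's hyperparameters. Kambale Musambi et al. (2026) select $b$ for nonsmooth statistics and leave the distributional theory open. We know of no earlier one-sided guarantee for BLB, and of no guarantee for it at irregular points.

When $f$ is nonlinear the bootstrap is inconsistent (Dümbgen, 1993; Fang & Santos, 2019). If the convergence rate is supplied, $\mathcal L$ can be estimated by the $b$ out of $n$ bootstrap (Bickel et al., 1997) or the numerical delta method (Hong & Li, 2018). These are preferable to our procedure when the rate is known and pointwise consistency is the goal. Under a local alternative, however, they still return $\mathcal L$, although the true law $\mathcal L_h$ may be wider (see Andrews & Guggenberger, 2010).

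The closest one-sided results are the inequality of Efron & Stein (1981), which bounds the expected jackknife variance, and the theorem of Hahn & Liao (2021), which shows that bootstrap standard errors are conservative when the bootstrap distribution is consistent. Our bounds hold with probability tending to one, cover interval widths, and require no consistency.

Several of our ideas are borrowed. Averaging an information bound over a prior is van Trees's method (Gill & Levit, 1995), and Beran (1997) linked bootstrap failure to superefficiency. Our bound on the derivative of a probability is a multinomial version of the reverse isoperimetric inequality of Bakry & Ledoux (1996). Taking a maximum over subsets resembles both gradient sampling (Burke et al., 2002) and maximization over a nuisance parameter (Berger & Boos, 1994).

## 4. BLB with Random Weights

Let $\theta$ be the median of a distribution with a positive continuous density, and let $b$ be odd. A BLB resample has the same median as its subset unless the cells on one side of the middle point receive at least half of the $n$ draws. By Hoeffding's inequality, this has probability at most $2e^{-n/(2b^2)}$. So if $b=o(\sqrt n)$, every little bootstrap distribution collapses to a point. The median is regular, and hence the consistency theorem of Kleiner et al. (2012) is false as stated. More subsets do not help, because uniform weights place every subset in the middle of a flat step of the estimator.

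Algorithm 1, which we call RBLB, adds one line to BLB. The added line draws Bayesian bootstrap weights (Rubin, 1981) once per subset.

---

**Algorithm 1** BLB with random weights (RBLB)

**Input:** data; estimator $\theta$; assessment $\xi_J$; sizes $b,s,r$; exponent $p\in[1,\infty]$.

**for** $j=1,\dots,s$:

1. Sample $b$ data points $x_1,\dots,x_b$ without replacement. Different subsets are either drawn independently or disjoint.
2. Draw $w\sim\mathrm{Dirichlet}(1,\dots,1)$. *(BLB takes $w=\mathbf 1_b/b$.)*
3. Independently $r$ times, draw $N\sim\mathrm{Multinomial}(n,w)$ and evaluate $\theta$ at $\mathbb P^*=n^{-1}\sum_iN_i\delta_{x_i}$.
4. Let $\xi_j$ be $\xi_J$ of the empirical law of these $r$ estimates, and put $\hat\sigma_j=\sqrt n\,\xi_j/c$.

**return** $\bar\sigma_p=(s^{-1}\sum_j\hat\sigma_j^p)^{1/p}$, with $\bar\sigma_\infty=\max_j\hat\sigma_j$.

---

The factor $\sqrt n$ is only a normalization. The reported width is $2z\bar\sigma_p/\sqrt n$, so no convergence rate is used. With $p=1$ and $r\to\infty$, applied to $\operatorname{width}_\alpha$, this is the width obtained by averaging interval endpoints, as BLB does. Each fit still involves at most $b$ distinct points.

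## 5. Statistical Correctness

We begin with an inequality that requires nothing of the estimator. Fix $x_1,\dots,x_b$ and write $P_w=\sum_iw_i\delta_{x_i}$. For a function $\psi$ on these points, let $\partial_\psi$ denote differentiation at $t=0$ along the tilted weights $w_i(t)\propto w_ie^{t\psi(x_i)}$. For a continuous $K\ge0$ that vanishes outside $[\eta,1-\eta]$, with $\eta>0$, define
$$M_K(Q)=\int_0^1q_u(Q)\,\frac{K(u)}{I(u)}\,du .$$
Thus $M_K/c_K$ is a weighted average of quantiles, a measure of location.

**Theorem 1.** *Let $T$ be any real function of $N\sim\mathrm{Multinomial}(n,w)$, with law $Q_w$. Put $\lambda(w)=\sqrt n\operatorname{sd}_{P_w}(\psi)+\operatorname{osc}(\psi)/I(\eta)$, where $\operatorname{osc}=\max-\min$. Then*
$$|\partial_\psi M_K(Q_w)|\le\lambda(w)\,\xi_K(Q_w).\tag{1}$$
*If $w\sim\mathrm{Dirichlet}(1,\dots,1)$, then*
$$E[\lambda(w)\,\xi_K(Q_w)]\ge b\,\big|\operatorname{Cov}\{M_K(Q_w),P_w\psi\}\big|.\tag{2}$$

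The left side of (2) concerns the estimator's behavior at scale $n^{-1/2}$, about which Assumption 1 says nothing. The right side concerns its behavior at scale $b^{-1/2}$, which Assumption 1 determines. This transfer between scales gives our main result.

**Theorem 2.** *Under Assumption 1, run RBLB with $b\to\infty$, $b/n\to0$ and $s\sqrt{b/n}\to\infty$. Then, under $P$ and under every local alternative:*

*(a) $\bar\sigma_1\succeq\xi_I(\mathcal L)\ge I(\alpha)\operatorname{width}_\alpha(\mathcal L)$. In particular, $\bar\sigma_1\succeq\sigma$ if $\theta$ is regular.*

*(b) $\bar\sigma_2\succeq\operatorname{sd}(\mathcal L)$.*

*(c) $\bar\sigma_\infty\succeq\sup_h\max\{\operatorname{sd}(\mathcal L_h),\ \operatorname{width}_\alpha(\mathcal L_h)/(2z)\}$.*

For regular $\theta$ with $\sigma>0$, part (a) shows that $\theta(\mathbb P_n)\pm z\bar\sigma_1/\sqrt n$ has asymptotic coverage at least $1-2\alpha$. This needs only the hypothesis of Kleiner et al. (2012), and $b$ may grow arbitrarily slowly. For irregular $\theta$, the true width exceeds the reported one by at most the factor $1/\{2zI(\alpha)\}$, which is about 4.37 at the 95% level. Since $\xi_I\le\operatorname{sd}$, part (b) shows that the average of the little bootstrap variances is conservative when $r\to\infty$.

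The bootstrap has no such properties. Take $\theta$ to be the positive part of a mean that equals zero, with unit variance. Up to centering, the bootstrap converges to the conditional law of $(Y+Y')_+$ given $Y$, for independent standard normals $Y,Y'$. With positive probability this law has arbitrarily small spread.

For Lipschitz estimators and larger subsets, the randomness of the subset can replace that of the weights.

**Theorem 3.** *Let $\theta(\mu)=g(\mu\phi)$, where $\phi$ takes values in a separable Hilbert space and $P\|\phi\|^2<\infty$. Suppose that $g$ is Lipschitz near $P\phi$ and has a one-sided derivative $f$ in every direction at $P\phi$. If $b/\sqrt n\to\infty$, $b/n\to0$ and $s\to\infty$, then conclusions (a)–(c) hold for unmodified BLB.*

In this theorem $G$ is the Gaussian limit of $\sqrt n(\mathbb P_n-P)\phi$. The result covers the choice $b=n^{0.7}$ recommended by Kleiner et al. (2012).

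Both theorems concern spread and not bias. At irregular points $\mathcal L$ need not be centered, and we make no coverage claim there.

## 6. Scalability

Theorem 2 allows $r=2$, in which case $\xi_j$ can be taken to be the distance between two estimates and $c=2/\sqrt\pi$. RBLB then makes $2s$ fits and reads $sb$ data points, and $sb$ need only grow faster than $\sqrt{nb}$. For sample quantiles, fewer subsets suffice and the bound is attained.

**Theorem 4.** *Let $\theta$ be the $a$-quantile, $0<a<1$. Suppose that $P$ is supported on a compact interval, on which it has a positive continuous density. If $b\to\infty$, $b/n\to0$, $s\to\infty$ and $sb/\sqrt n\to\infty$, then RBLB satisfies $\bar\sigma_1\to\sigma$ in probability. If instead $sb/\sqrt n\to0$ and the assessment is $\operatorname{width}_\alpha$, then $\Pr(\bar\sigma_1=0)\to1$.*

Thus it is the total number of points read that must exceed $\sqrt n$, and not the size of each subset. When $b\ll\sqrt n$, almost all little bootstraps report width zero. The few others report widths that are far too large, and the average is correct.

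For general estimators the number of subsets in Theorem 2 cannot be reduced.

**Proposition 5.** *Suppose that $b\to\infty$ and $s\sqrt{b/n}\to0$, and run RBLB with $\operatorname{width}_\alpha$ and $r=\infty$. There are a distribution $P$ and a regular $\theta$ with $\sigma>0$ such that $\bar\sigma_1\to0$ in probability along a subsequence.*

## 7. Hyperparameter Selection

It remains to choose $p$. The next result shows what each choice estimates, and that for piecewise smooth estimators the guarantees of Theorem 2 are not obtained by gross overestimation.

**Proposition 6.** *Let $\theta(\mu)=g(\mu\phi)$, where $\phi$ is bounded and $\mathbb R^d$-valued, with mean zero and identity covariance. Suppose that $g=f+g_0$, where $g_0$ is $C^1$ with $\nabla g_0(0)=0$, and $f$ is Lipschitz, positively homogeneous, and $C^1$ on an open set of full measure. Run BLB or RBLB with $\operatorname{width}_\alpha$, $r=\infty$, $b\to\infty$, $b/n\to0$ and $s\to\infty$. Let $Y$ be standard normal in $\mathbb R^d$.*

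*(i) $\bar\sigma_p\to\|\nabla f(Y)\|_{L^p}$ in probability for $p<\infty$. This also holds for $p=\infty$ if $\log s=o(b)$.*

*(ii) $\sup_h\operatorname{width}_\alpha(\mathcal L_h)=2z\|\nabla f(Y)\|_{L^\infty}$.*

*(iii) The constant $I(\alpha)$ in Theorem 2(a) cannot be increased, even within this class.*

For smooth $g$, every $\bar\sigma_p$ is therefore consistent. At a kink, BLB estimates a Gaussian norm of the gradient. The three parts of Theorem 2 correspond to the three classical inequalities for such norms: isoperimetry, Poincaré's inequality and concentration.

| $f$ | $\operatorname{sd}(\mathcal L)$ | $\sup_h\operatorname{sd}(\mathcal L_h)$ | $\bar\sigma_1$ | $\bar\sigma_2$ | $\bar\sigma_\infty$ |
|---|---|---|---|---|---|
| $x$ | 1 | 1 | 1 | 1 | 1 |
| $x_+$ | 0.584 | 1 | 0.5 | 0.707 | 1 |
| $\max(x_1,x_2)$ | 0.826 | 1 | 1 | 1 | 1 |

*Table 1.* Limits given by Proposition 6. The second row shows that Theorem 2(b) fails for $p=1$.

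The maximum is optimal in the following sense. By contiguity, any statistic that asymptotically bounds $\operatorname{width}_\alpha(\mathcal L_h)$ under each local alternative $h$ must, under $P$, bound the supremum over $h$. By (i) and (ii), $2z\bar\sigma_\infty$ converges to exactly that supremum.

We therefore suggest $p=1$ for estimators known to be regular and $p=2$ for variances at possible kinks. When near-ties are a concern, we suggest $p=\infty$ with large $r$.

## 8. Conclusion

Averaging over subsets does more than reduce noise. With random weights it yields an information inequality, which bounds BLB's output from below even when individual little bootstraps, or the full bootstrap, are inconsistent. The guarantee is one-sided and first-order. We obtain exact limits only for the estimators of Theorem 4 and Proposition 6.

## Appendix: Proofs

We use the following standard facts. We write $\mathcal W_1,\mathcal W_2$ for Wasserstein distances and $Y$ for a standard normal variable or vector.

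**(F1)** (Goldstein, 2010.) If $S$ is a sum of $n$ i.i.d. copies of a centered $\zeta$ with variance $v^2>0$, then $\mathcal W_1(S,\sqrt n\,vY)\le E|\zeta|^3/v^2$.

**(F2)** (See Ledoux, 1996.) If $H$ is Lipschitz and $Q$ is the law of $H(Y)$, then
$$\xi_I(Q)\le\|\nabla H(Y)\|_1,\qquad\operatorname{sd}(Q)\le\|\nabla H(Y)\|_2,\qquad\operatorname{width}_\alpha(Q)\le2z\|\nabla H(Y)\|_\infty .$$
The second inequality is Poincaré's. The others are forms of Gaussian isoperimetry.

**(F3)** (Præstgaard & Wellner, 1993; van der Vaart & Wellner, 1996, Theorem 3.6.13.) Let $W_1,\dots,W_b$ be nonnegative exchangeable weights with sum $b$, independent of the data. Suppose that they have bounded fourth moments and that $b^{-1}\sum_i(W_i-1)^2\to1$ in probability. Then, for $\mathcal F$ as in Assumption 1, $b^{-1/2}\sum_i(W_i-1)\delta_{X_i}$ converges to $G$ conditionally on the data, in probability.

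**(F4)** (Bickel & Freedman, 1981, Section 8.) In a separable Hilbert space with finite second moments, empirical measures converge in $\mathcal W_2$, and the central limit theorem holds in $\mathcal W_2$. The $\mathcal W_2$ distance between two normalized, centered i.i.d. sums is at most that between their summands.

**(F5)** If $U_j$ is computed from the $j$th subset and its weights and resamples, then
$$\operatorname{Var}\Big(s^{-1}\sum_jU_j\Big)\le(1/s+b/n)\,EU_1^2 .$$
Disjoint subsets give i.i.d. terms. Otherwise the terms are i.i.d. given the data, and their conditional mean is a U-statistic of order $b$, to which the variance bound of Hoeffding (1948) applies.

### A.1. Proof of Theorem 1

The variable $T$ takes finitely many values, say in $[-C,C]$. Put $F_w(t)=\Pr_w(T\le t)$, which is a polynomial in $w$, and $\chi(u)=\int_0^uK/I$. Since $q_u=C-\int_{-C}^C1\{u\le F_w(t)\}\,dt$,
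$$M_K(Q_w)=c_KC-\int_{-C}^C\chi(F_w(t))\,dt.\tag{3}$$
In particular, this is a $C^1$ function on the simplex.

The score of the tilt is $S=\sum_iN_i\{\psi(x_i)-P_w\psi\}$, so $\partial_\psi F_w(t)=E_w[1\{T\le t\}S]$. By (F1), we can couple $N$ with $Y$ so that
$$E|S-\sqrt n\operatorname{sd}_{P_w}(\psi)Y|\le\operatorname{osc}(\psi).$$
For any event $B$ we have $|E[1_BY]|\le I(\Pr B)$, because the extreme case is a tail of $Y$. Hence
$$|\partial_\psi F_w(t)|\le\sqrt n\operatorname{sd}_{P_w}(\psi)\,I(F_w(t))+\operatorname{osc}(\psi).$$
Multiply by $\chi'(F_w(t))=(K/I)(F_w(t))$ and integrate over $t$. Since $I\ge I(\eta)$ wherever $K>0$, this gives (1).

Next write $w_i=\gamma_i/\sum_k\gamma_k$ with independent standard exponentials $\gamma_i$. Their sum has mean $b$ and is independent of $w$. For a $C^1$ function $H$ on the simplex, $\partial_\psi H=\sum_i\psi(x_i)\gamma_i\,\partial H/\partial\gamma_i$. Integration by parts gives
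$$E[\gamma_i\,\partial H/\partial\gamma_i]=E[(\gamma_i-1)H]=E[(bw_i-1)H].$$
Writing $\mathbb P_b$ for the uniform distribution on the subset, we obtain
$$E[\partial_\psi H]=b\,E[H\cdot(P_w-\mathbb P_b)\psi].\tag{4}$$
Taking $H=M_K(Q_w)$ and applying (1) proves (2). ∎

### A.2. A weighted lower bound

The centered members of $\mathcal F$ form a separable subset of $L^2(P)$. Truncating a countable dense subset and applying Gram–Schmidt yields bounded, centered, orthonormal functions $\psi_1,\psi_2,\dots$ whose closed span contains them all. Extend $G$ to an isonormal process. Since $G$ has continuous paths, $f(G)$ is almost surely a function of $(G\psi_l)_{l\ge1}$.

Fix $C>0$, an integer $d$, and a bounded $C^1$ field $V:\mathbb R^d\to\mathbb R^d$ with bounded derivative. Let $[\cdot]_C$ denote clipping to $[-C,C]$. Put $\psi=(\psi_1,\dots,\psi_d)$, $Z=G\psi$, and
$$\Gamma=E\big[\,[f(G)]_C\,\{Z\cdot V(Z)-\operatorname{div}V(Z)\}\big].$$

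Let $\beta=b/2$ for RBLB and $\beta=b$ for BLB, and put $\rho=\sqrt{\beta/n}$. For one subset, define
$$Z_n=\sqrt\beta\,P_w\psi,\qquad T=[\sqrt\beta\{\theta(\mathbb P^*)-\theta(P)\}]_C .$$
Let $Q$ be the law of $T$ given the subset and $w$.

**Lemma 7.** *Under the hypotheses of Theorem 2 or Theorem 3, every Lipschitz $K\ge0$ with compact support in $(0,1)$ satisfies*
$$\liminf\rho^{-1}E[\,|V(Z_n)|\,\xi_K(Q)]\ge c_K\Gamma .$$

**Proof for RBLB.** The weights $bw_i$ satisfy the conditions of (F3). So do the weights $bN_i/n$, because $b\le n$ and $E\,b^{-1}\sum_i(bN_i/n-bw_i)^2\le b/n\to0$. Applied to $\mathcal F$, (F3) gives asymptotic tightness. Applied to finite classes, it gives the joint finite-dimensional limits. Hence
$$\big(\sqrt b(\mathbb P_b-P),\ \sqrt b(P_w-\mathbb P_b)\big)\Rightarrow(G_1,G_2),$$
where $G_1,G_2$ are independent copies of $G$, jointly with the coordinates indexed by $\psi$. We may take $G=(G_1+G_2)/\sqrt2$.

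The process $\sqrt b(\mathbb P^*-P_w)$ is asymptotically tight, and each of its coordinates has second moment $O(b/n)$. It therefore tends to zero. Put $T_0=[\sqrt\beta\{\theta(P_w)-\theta(P)\}]_C$. By Assumption 1 and the extended continuous mapping theorem, $T$ and $T_0$ converge jointly to the same variable $[f(G)]_C$. Writing $M=M_K(Q)$, we get
$$E|M-c_KT_0|\le\sup(K/I)\,E|T-T_0|\to0 .$$

Let $\Sigma_w$ be the covariance matrix of $\psi$ under $P_w$, which tends to the identity in probability. Fix $\epsilon>0$. Let $\kappa\in[0,1]$ be a smooth function of $\Sigma_w$ that equals one near the identity and vanishes when $\|\Sigma_w\|>(1+\epsilon)^2$. Then $\partial_{\psi_l}\kappa=O(1)$, and $\partial_{\psi_l}Z_n$ is $\sqrt\beta$ times the $l$th column of $\Sigma_w$.

Given the subset, apply (4) to $H=\kappa MV_l(Z_n)$ in the direction $\psi_l$. Sum over $l$ and divide by $\sqrt\beta$. With $Z_n'=\sqrt b(P_w-\mathbb P_b)\psi$, and with $V$ and $\nabla V$ evaluated at $Z_n$, this gives
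$$\beta^{-1/2}E[\kappa\,\partial_{V\cdot\psi}M]=E\big[\kappa M\{\sqrt2\,V\cdot Z_n'-\operatorname{tr}(\Sigma_w\nabla V)\}\big]+O(\beta^{-1/2}).$$
Every factor on the right is bounded except $Z_n'$, which is bounded in $L^2$. Since $E[\sqrt2\,G_2\psi\mid G,Z]=Z$, the right side tends to $c_K\Gamma$. By (1), the left side is at most
$$\{1+\epsilon+O(n^{-1/2})\}\,\rho^{-1}E[|V|\,\xi_K(Q)].$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

**Proof for BLB.** We may assume that $P\phi=0$ and $g(0)=0$. Append $\psi$ to $\phi$ as $d$ extra coordinates that $g$ ignores, and let $\pi$ be the projection onto them. Put
$$S=\sqrt b\,\mathbb P_b\phi,\qquad G^*=\sqrt n(\mathbb P^*-\mathbb P_b)\phi,$$
so that $Z_n=\pi S$. Let $\tilde g$ be a Lipschitz function that agrees with $g$ near $0$, and put $f_b(x)=[\sqrt b\,\tilde g(x/\sqrt b)]_C$. The $f_b$ are uniformly Lipschitz and converge pointwise to $[f]_C$. By Chebyshev's inequality,
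$$\Pr\{T\ne f_b(S+\rho G^*)\}=O(1/b)=o(\rho^2).\tag{5}$$

Let $\nu_x$ be the law of $f_b(x+\rho G)$, and define $M(x)=M_K(\nu_x)$ and $\omega(x)=\xi_K(\nu_x)/\rho$. Both $M_K$ and $\xi_K$ are Lipschitz with respect to $\mathcal W_1$. Consequently:

- $M$ has Lipschitz constant $O(1)$, and $M-c_Kf_b=O(\rho)$ uniformly.
- $\omega$ has Lipschitz constant $O(1/\rho)$, and $\omega=O(1)$ uniformly.
- $E|\xi_K(Q)/\rho-\omega(S)|\to0$, by (5) and (F4).

Let $e_l=E[(\pi_lG)G]$ and $e=\sum_lv_le_l$ for $v\in\mathbb R^d$. By the Cameron–Martin formula, the derivative of $\nu_x(-\infty,t]$ in the direction $e$ is
$$\rho^{-1}E[1\{f_b(x+\rho G)\le t\}\,v\cdot\pi G].$$
Its absolute value is at most $|v|\,I(\nu_x(-\infty,t])/\rho$. As in (3), it follows that
$$|\partial_eM(x)|\le|v|\,\omega(x).\tag{6}$$

We now integrate by parts using a block of the subset. Let $k=\lceil b^2/n\rceil$ and $\epsilon=\sqrt{k/b}$, so that $k\to\infty$ and $\epsilon\sim\rho$. Write $S=R+\epsilon S_k$, where $S_k$ is the normalized sum over the first $k$ points and $R$ is independent of it. By (F4), couple $S_k$ with $G$, independently of $R$, so that $E\|S_k-G\|^2\to0$. Then $\tilde S=R+\epsilon G$ is within $o(\rho)$ of $S$ in $L^2$.

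The function $H_l(x)=M(x)V_l(\pi x)$ has Lipschitz constant $O(1)$. Using exchangeability, then the coupling, then Gaussian integration by parts,
$$\begin{aligned}E[H_l(S)\,\pi_lS]&=\epsilon^{-1}E[\{H_l(S)-H_l(R)\}\,\pi_lS_k]\\&=\epsilon^{-1}E[\{H_l(\tilde S)-H_l(R)\}\,\pi_lG]+o(1)\\&=E[\partial_{e_l}H_l(\tilde S)]+o(1).\end{aligned}$$
Sum over $l$, noting that $\pi e_l$ is the $l$th unit vector, and apply (6):
$$E[M(S)\,V(\pi S)\cdot\pi S]-E[M(\tilde S)\operatorname{div}V(\pi\tilde S)]\le E[|V(\pi\tilde S)|\,\omega(\tilde S)]+o(1).$$
The left side tends to $c_K\Gamma$. On the right, the bounds on $\omega$ allow us to replace $\tilde S$ by $S$, and then $\omega(S)$ by $\xi_K(Q)/\rho$, at a cost of $o(1)$. ∎

### A.3. Proofs of Theorems 2 and 3

By contiguity it suffices to work under $P$.

*Step 1: averaging over subsets.* Suppose that $\Gamma>0$. Let $\hat Q_j$ be the empirical law of the $r$ values of $T$ from subset $j$, and put
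$$U_j=|V(Z_{n,j})|\,\xi_J(\hat Q_j)/(c\rho).$$
Clipping can only decrease $\xi_J$, so $U_j\le|V(Z_{n,j})|\,\hat\sigma_j$.

There are functions $K$ as in Lemma 7 with $c_K$ arbitrarily close to $c$ and $K\le J_r$ for all large $n$. For fixed $r$ this is clear. For $r\to\infty$, it holds because $J_r\to J$ uniformly on compact sets of continuity points. Thus $\liminf EU_1\ge\Gamma$.

In Theorem 2 we have $U_1=O(1/\rho)$. By (F5), the variance of $s^{-1}\sum_jU_j$ is therefore
$$O\{(1/s+b/n)/\rho\}\,EU_1=o(EU_1).$$
In Theorem 3, the bound $\xi_J\le A\operatorname{sd}$ and (5) give
$$EU_1^2=O(\rho^{-2})\,E\{T-f_b(S)\}^2=O(1),$$
so that variance tends to zero. In both cases Chebyshev's inequality gives
$$s^{-1}\sum_j|V(Z_{n,j})|\,\hat\sigma_j\succeq\Gamma .$$

Let $p'$ be the exponent conjugate to $p$. If $p'<\infty$, then (F5) shows that $s^{-1}\sum_j|V(Z_{n,j})|^{p'}\to E|V(Z)|^{p'}$ in probability. Hölder's inequality now yields, for every $p\in[1,\infty]$,
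$$\bar\sigma_p\succeq\Gamma\quad\text{whenever}\quad\|V(Z)\|_{p'}\le1.\tag{7}$$
This is trivially true when $\Gamma\le0$.

*Step 2: duality.* Let $f_0(x)=E[[f(G)]_C\mid Z=x]$. Let $\mathsf P_\tau$ be the Ornstein–Uhlenbeck semigroup, and put $\tilde f=\mathsf P_\tau f_0$ for some $\tau>0$. This function has a bounded continuous gradient.

For a smooth, compactly supported field $V_0$ with $\|V_0(Z)\|_{p'}\le1$, take $V=e^{-\tau}\mathsf P_\tau V_0$. Then $\|V(Z)\|_{p'}\le1$. Gaussian integration by parts and the relation $\nabla\mathsf P_\tau=e^{-\tau}\mathsf P_\tau\nabla$ give $\Gamma=E[\nabla\tilde f(Z)\cdot V_0(Z)]$. (This identity holds for smooth $f_0$ and extends by $L^2$ continuity.) Taking the supremum over $V_0$ in (7),
$$\bar\sigma_p\succeq\|\nabla\tilde f(Z)\|_p.\tag{8}$$

*Step 3: the Gaussian inequalities.* By martingale convergence and strong continuity of $\mathsf P_\tau$, there is a sequence of choices of $(C,d,\tau)$ along which $\tilde f(Z)\to f(G)$ in probability. The bound (8) holds for each member of this sequence. By Fatou's lemma, $\xi_I$ and $\operatorname{sd}$ are lower semicontinuous under weak convergence. So (8) and (F2) give (b) and the first bound in (a). The second bound in (a) follows from $I\ge I(\alpha)1_{[\alpha,1-\alpha)}$.

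Under the tilt defining $\mathcal L_h$, the convergence in probability persists and $Z$ is a shifted standard normal vector. By (F2), the law of $\tilde f(Z)$ then has standard deviation at most $\|\nabla\tilde f\|_\infty$. For every $\alpha'<\alpha$, its $\operatorname{width}_{\alpha'}$ is at most $2\Phi^{-1}(1-\alpha')\|\nabla\tilde f\|_\infty$. The lower limit of these widths is at least $\operatorname{width}_\alpha(\mathcal L_h)$. Letting $\alpha'\uparrow\alpha$ and using (8) proves (c). ∎

### A.4. Proof of Theorem 4

Let $x(\cdot)$ be the quantile function of $P$. It is $C^1$ on $[0,1]$, and $\sigma=x'(a)\sqrt{a(1-a)}$.

Sort the subset and let $\Delta_1,\dots,\Delta_{b-1}$ be its gaps. The partial sums $B_k=w_1+\dots+w_k$ are distributed as the order statistics of $b-1$ independent uniforms. Generate a resample by throwing $n$ uniforms into the cells that the $B_k$ define. Its $a$-quantile is at most the $k$th subset point exactly when $D\le B_k$, where $D$ is the $\lceil na\rceil$th smallest of the $n$ uniforms.

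Let $F_D$ be the distribution function of $D$. Let $\hat F$ be the empirical distribution function of $r$ copies of $D$, with $\hat F=F_D$ if $r=\infty$. Then
$$\xi_1=\sum_{k=1}^{b-1}\Delta_k\,J(\hat F(B_k)),$$
where the gaps, the $B_k$ and $\hat F$ are mutually independent. Inserting the beta densities of the $B_k$,
$$E\xi_1=\int_0^1J_r(F_D(v))\,m_b(v)\,dv,\qquad m_b(v)=\sum_{k=1}^{b-1}(b-1)E\Delta_k\binom{b-2}{k-1}v^{k-1}(1-v)^{b-1-k}.$$

By the mean value theorem and the concentration of uniform order statistics, $(b-1)E\Delta_k-x'(k/b)\to0$ uniformly in $k$. Hence the Bernstein polynomial $m_b$ tends to $x'$ uniformly.

Substitute $v=a+y/\sqrt n$. Then $F_D(v)\to\Phi(y/\sqrt{a(1-a)})$, and $\min(F_D,1-F_D)\le e^{-2y^2}$ by Hoeffding's inequality. Since $J_r(u)\le AI(u)\le A\sqrt{u(1-u)}$, dominated convergence gives $\sqrt n\,E\xi_1\to c\sigma$.

Given $\hat F$, the sum $\sum_kJ(\hat F(B_k))$ has the law of a sum of $b-1$ bounded i.i.d. terms with mean $\Lambda=\xi_J(\hat F)$. We have $E\Lambda^2\le A^2\operatorname{Var}D=O(1/n)$, and $E\Delta_k\Delta_l=O(b^{-2})$ uniformly. Therefore
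$$nE\xi_1^2=O(1+\sqrt n/b),$$
and (F5) gives $\operatorname{Var}\bar\sigma_1\to0$.

When the assessment is $\operatorname{width}_\alpha$, the function $J$ is an indicator. So $\Pr(\xi_1\neq0)\le bE\Lambda=O(b/\sqrt n)$, and a union bound proves the last assertion. ∎

### A.5. Proof of Proposition 5

Let $P$ be uniform on $[-1,1]$, and let $\theta$ be a function $g$ of the mean. Along a subsequence $n_k$, $k\ge2$, with corresponding $b_k$ and $s_k$, put
$$h_k=k^{-2}b_k^{-1/2},\qquad R_k=\{x:kh_k\le|x|<k^3h_k\}.$$
Choose the subsequence so sparse that $(k+1)^3h_{k+1}<kh_k$, that $h_{k+1}\le n_k^{-1/2}$, and that $k^4s_k\sqrt{b_k/n_k}\to0$.

On $R_k$, let $g$ round toward zero to a multiple of $h_k$. Elsewhere let $g(x)=x$. Then $g$ is nondecreasing, and $|g(x)-x|\le|x|/k$ on $R_k$. So $g'(0)=1$, and $\theta$ is regular with $\sigma>0$.

Take $n=n_k$ and let $m$ be the mean of $P_w$. Given $w$, the variable $m$ is log-concave with variance at least $1/(3b)$, so its density is at most $\sqrt{3b}$ (Lovász & Vempala, 2007, Lemma 5.5). Also $Em^2\le1/b$. It follows that $\Pr(m\notin R_k)=O(1/k)$.

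By Chebyshev's inequality and monotonicity, the little bootstrap's width is at most $g(m+\delta)-g(m-\delta)$, where $\delta=2/\sqrt{\alpha n}$. The sets $R_2,\dots,R_k$ have $O(k^4)$ step endpoints in total. With probability $1-O(k^4s\sqrt{b/n})$, no subset has $m$ within $\delta$ of any of them. On that event, the width is zero if $m\in R_k$, and otherwise it is at most $2\delta+2h_{k+1}=O(n^{-1/2})$. Hence $\bar\sigma_1=O_P(1/k)$. ∎

### A.6. Proof of Proposition 6

(i) Let $m$ and $\Sigma_w$ be the mean and covariance of $\phi$ under $P_w$, and put $Y^*=\sqrt n(\mathbb P^*\phi-m)$. Since $g$ is Lipschitz on bounded sets, Chebyshev's inequality shows that the $\hat\sigma_j$ are uniformly bounded.

Along any sequence of weighted subsets with $m\to0$ and $\Sigma_w\to\mathrm{Id}$, we have $Y^*\Rightarrow Y$. By homogeneity,
$$\sqrt n\{g(\mathbb P^*\phi)-g(m)\}=\rho^{-1}\{f(\sqrt\beta m+\rho Y^*)-f(\sqrt\beta m)\}+o_P(1).\tag{9}$$
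If also $\sqrt\beta m\to y$ and $f$ is $C^1$ near $y$, then (9) converges to $\nabla f(y)\cdot Y$. Since $\sqrt\beta m\Rightarrow Y$, we get $\hat\sigma_1\Rightarrow|\nabla f(Y)|$. Together with (F5), this settles $p<\infty$.

Put $L=\|\nabla f(Y)\|_\infty$, which is the Lipschitz constant of $f$. Since $\bar\sigma_\infty\ge\bar\sigma_p$ for all $p$, we have $\bar\sigma_\infty\succeq L$.

If $\log s=o(b)$, Bernstein's inequality and a union bound show that $m\to0$ and $\Sigma_w\to\mathrm{Id}$ uniformly over the subsets, in probability. The main term in (9) is an $L$-Lipschitz function of $Y^*$ that vanishes at zero. By the Arzelà–Ascoli theorem, every subsequential limit law is therefore an $L$-Lipschitz image of $Y$. Applying (F2) at levels $\alpha'\uparrow\alpha$ gives $\bar\sigma_\infty\le L+o_P(1)$.

(ii) The upper bound is (F2). For the lower bound take $h=t\,y\cdot\phi$, so that $\mathcal L_h$ is the law of $f(ty+Y)$. If $f$ is differentiable at $y$, then $f(ty+Y)-f(ty)\to\nabla f(y)\cdot Y$ as $t\to\infty$. Now take the supremum over $y$.

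(iii) Fix $0<\epsilon<z/2$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ to the left of $z-2\epsilon$ and to $1$ to the right of $z-\epsilon$. Let $\phi$ have independent random signs as its coordinates, and take
$$g(x)=f(x)=d^{-1/2}|x|\,\zeta(\sqrt d\,x_1/|x|).$$
Then $|\nabla f(x)|\le d^{-1/2}+\zeta'(\sqrt d\,x_1/|x|)$.

As $d\to\infty$, $f(Y)\Rightarrow\zeta(Y_1)$. This limit lies in $[0,1]$ and has atoms of mass greater than $\alpha$ at both endpoints, so $\operatorname{width}_\alpha(\mathcal L)\to1$. Meanwhile
$$\limsup_{d\to\infty}E|\nabla f(Y)|\le E\zeta'(Y_1)\le\Phi'(z-2\epsilon).$$
The right side tends to $I(\alpha)$ as $\epsilon\downarrow0$, and (i) completes the proof. ∎

## References

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the m out of n bootstrap. *Econometric Theory* 26.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

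Barrientos, A. F. and Peña, V. (2020). Bayesian bootstraps for massive data. *Bayesian Analysis* 15.

Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* 49.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9.

Bickel, P. J., Götze, F., and van Zwet, W. R. (1997). Resampling fewer than n observations: gains, losses, and remedies for losses. *Statistica Sinica* 7.

Burke, J. V., Lewis, A. S., and Overton, M. L. (2002). Approximating subdifferentials by random sampling of gradients. *Math. Oper. Res.* 27.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.

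Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.

Hahn, J. and Liao, Z. (2021). Bootstrap standard error estimates and inference. *Econometrica* 89.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Hong, H. and Li, J. (2018). The numerical delta method. *J. Econometrics* 206.

Kambale Musambi, C., et al. (2026). Adaptive bag of little bootstraps for nonsmooth robust inference. arXiv:2608.16892.

Kleiner, A., Talwalkar, A., Sarkar, P., and Jordan, M. I. (2012). The big data bootstrap. *ICML*; arXiv:1206.6415.

Kleiner, A., Talwalkar, A., Sarkar, P., and Jordan, M. I. (2014). A scalable bootstrap for massive data. *JRSS B* 76.

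Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

Ledoux, M. (1996). Isoperimetry and Gaussian analysis. *Lecture Notes in Math.* 1648.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Ma, Y., Leng, C., and Wang, H. (2024). Optimal subsampling bootstrap for massive data. *J. Bus. Econ. Statist.* 42.

Præstgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* 21.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9.

Sengupta, S., Volgushev, S., and Shao, X. (2016). A subsampled double bootstrap for massive data. *JASA* 111.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
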